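\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\conv}{\operatorname{conv}}

\title{Code Length and Excess Volume in Log-Linear Models:\\
An Iterated Logarithm per Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheema and Sugiyama study double descent through the penalty
$\frac D2\log N+\log V$, where $V$ is the Fisher volume of a model with $D$
parameters and $N$ is the sample size. This penalty is asymptotic in $N$, and for
general exponential families it can exceed the optimal code length by an
infinite amount. We ask how far a code can improve on it for statistical lattice
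models. For every log-linear model with binary statistics, and for every
$N\ge 2D$, we prove that the improvement is at most $2D\log\log D+O(D)$. This
covers all lattice models and all fully observed Boltzmann machines, with
unrestricted parameters. The iterated logarithm cannot be removed: we construct
log-linear models on posets for which the improvement at $N=2D$ is at least
$\frac12D\log\log D-O(D)$. The condition on $N$ is optimal up to a constant
factor, since at $N=D/20$ the improvement can have order $D\log D$.
\end{abstract}

\section{Introduction}

Model selection by minimum description length (MDL) prefers the model which
gives the data the shortest code. For a model $\{p_\theta\}$ on a finite set
$\mathcal X$, the least possible worst-case overhead of a code for $N$
observations, relative to the best parameter in hindsight, is $\log S_N$, where
\[
S_N=\sum_{x_1,\dots,x_N\in\mathcal X}\ \sup_\theta\prod_{i=1}^N p_\theta(x_i)
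\]
is the Shtarkov sum \cite{shtarkov}. We call $\log S_N$ the \emph{code length} of
the model. It is usually replaced by a geometric approximation involving the
model volume $V$.

Cheema and Sugiyama \cite{cheema} use this approximation when the dimension $D$
is comparable to $N$, or larger. For regression and for statistical lattices
they find that $\log V$ can decrease with $D$, and they interpret the resulting
short codes as an explanation of double descent. Such a use of the volume
raises a finite-sample question: \emph{how much more compressible can a lattice
model be than its volume suggests?}

We answer this question, up to a constant factor, for the class of log-linear
models with binary statistics, which contains the lattice models. The worst-case
saving per parameter has order $\log D$ at $N=D/20$, and order $\log\log D$ over
the whole range $N\ge2D$.

\subsection{Stochastic Complexity and the Volume Term}

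For a fixed smooth model with a compact parameter set, Rissanen
\cite{rissanen} showed under regularity conditions that, as $N\to\infty$,
\begin{equation}\label{eqn:riss}
\log S_N=\overbrace{\frac D2\log\frac N{2\pi}}^{\text{dimension term}}
+\overbrace{\log\int\sqrt{\det\mathcal G(\theta)}\,d\theta}^{\log V}+\,o(1),
\end{equation}
where $\mathcal G$ is the Fisher information matrix.\footnote{Equation (1) of
\cite{cheema} has $2\pi e$ in place of $2\pi$. The difference is $D/2$, which
affects none of our results. Throughout, $V$ is the invariant volume: the metric
and the integral are taken in the same co-ordinates.}
Xie and Barron \cite{xie} treated the full probability simplex, and Suzuki and
Yamanishi \cite{suzuki} weakened the assumptions. Closest to our lower bound is
the work of Takeuchi and Barron \cite{takeuchi}, who prove the inequality
``$\ge$'' in \eqref{eqn:riss} for general smooth families on parameter sets of
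finite volume. In all these results the model is fixed, so they do not say how
large $N$ must be in terms of $D$. The formula has nevertheless become a
standard measure of complexity for spin models \cite{beretta}.

Estimates in growing dimension are available for particular families, such as
the multinomial model \cite{szpankowski} and Gaussian location models
\cite{mourtada}. They cannot extend to all exponential families. Gr\"unwald and
Harremo\"es \cite{grunwald} give a one-parameter family whose Shtarkov integral
is finite and whose volume is infinite. Thus a lower bound on code length in
terms of $V$ needs further structure. We show that integrality of the
statistics is enough.

\subsection{Information Geometry of Lattice Models}

A \emph{log-linear model of range $R$} is a family
\[
p_\theta(x)=\mu(x)\exp\big(\theta\cdot T(x)-\psi(\theta)\big),
\qquad\theta\in\mathbb R^D,
\]
where $\mu>0$ is an arbitrary weight on $\mathcal X$, the statistic $T$ takes
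values in $\{0,\dots,R\}^D$, and $P=\conv T(\mathcal X)$ has dimension $D$. The
model is \emph{binary} if $R=1$. The dual co-ordinate $\eta=\nabla\psi$ is a
diffeomorphism from $\mathbb R^D$ onto the interior of $P$, and
$\mathcal G=\nabla^2\psi$ is the covariance matrix of $T$. We write
\[
F=\det\mathcal G,\qquad
\Vol(E)=\int_E\sqrt F\,d\theta=\int_{\eta(E)}F^{-1/2}\,d\eta,\qquad
V=\Vol(\mathbb R^D).
\]
Lebesgue measure is denoted by $|E|$, and $c,C$ denote positive absolute
constants. The Cauchy--Binet formula, applied to the second moment matrix of
$(1,T)$, gives
\begin{equation}\label{eqn:cb}
F(\theta)=\sum_{\sigma\subseteq\mathcal X,\ |\sigma|=D+1}\det(\sigma)^2\,
p_\theta^\sigma,\qquad p_\theta^\sigma=\prod_{x\in\sigma}p_\theta(x),
\end{equation}
where $\det(\sigma)$ is the determinant of the vectors $(1,T(x))$, $x\in\sigma$.
Both $V$ and $S_N$ are unchanged by invertible linear maps of $T$, and by merging
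points with the same statistic.

In a \emph{poset model} \cite{sugiyama}, $\mathcal X$ is a poset with a least
element, $\mu=1$, and $T_a(x)=\mathbf 1[s_a\le x]$ for chosen elements
$s_1,\dots,s_D$. It is a \emph{lattice model} if $\mathcal X$ is a lattice.
Fully observed Boltzmann machines of any order are lattice models.

\begin{remark}[Realization on a Poset]\label{rem:poset}
Suppose that a binary model has rational weights, and that $T(\mathcal X)$
contains $0$ and all unit vectors. Then some poset model has the same $D$, $V$
and $S_N$.
\end{remark}
\begin{proof}
Scale the weights to integers. Replace each vector by a chain whose size is its
total weight, and order different vectors co-ordinatewise. Take $s_a$ to be the
lowest copy of the $a$th unit vector.
\end{proof}

\section{Code Length and the Volume of Log-Linear Models}

We measure the amount by which the best code improves on
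Equation~\eqref{eqn:riss} as follows.

\begin{definition}[Excess Volume]
$\displaystyle\mathcal E_N=\frac D2\log\frac N{2\pi}+\log V-\log S_N$.
\end{definition}

\begin{theorem}[Code Length Lower Bound]\label{thm:lower}
For every log-linear model of range $R$ and every $N\ge2D$,
\begin{equation}\label{eqn:main}
\log S_N\ \ge\ \overbrace{\frac D2\log\frac N{2\pi}+\log V}^{\text{MDL penalty}}
\ -\ \overbrace{\big(2D\log\log(4DR)+CD\big)}^{\text{bound on }\mathcal E_N}.
\end{equation}
\end{theorem}

Three features of Equation~\eqref{eqn:main} are relevant to model selection.
\begin{itemize}
\item The error does not depend on $N$, on the weights $\mu$, or on the size of
$\mathcal X$. No bound on the parameters or on the condition number of
$\mathcal G$ is assumed.
\item The range $R$ enters only through an iterated logarithm. If $R$ is
polynomial in $D$, the error has the same order as in the binary case.
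\item Enlarging a model cannot decrease $S_N$. The right-hand side is therefore
also a lower bound for every family containing the given model, including
families with hidden units or with far more than $N$ parameters.
\end{itemize}

The Laplace approximation is not available here, because the sample may be far
too small for a normal limit in some directions. Instead, we compare both sides
of \eqref{eqn:main} with the number of cells in a random tiling. Put $H=4DR$ and
$\lambda=\log H$. We first show that the part of the manifold on which $F$ is
very small has little volume. This is the only step that uses integrality.

\begin{lem}[Degenerate Part]\label{lem:thin}
We have $H^{-D}\le V\le H^{5D}$. For $a\ge1$ let $\delta_a=H^{-(4a+20)D}$ and
$\Omega_a=\{\theta:F(\theta)\ge\delta_a\}$. Then
$\Vol(\mathbb R^D\setminus\Omega_a)\le H^{-aD}V$.
\end{lem}

Let $b=\lfloor N/(2D)\rfloor$ and $n=Db$, so that $2n\le N\le4n$. The sum of $T$
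over a block of $b$ observations takes values in a finite set $\mathcal Y$, and
its law has the form
\[
q_\theta(y)=\nu(y)\,e^{\theta\cdot y-\varphi(\theta)},\qquad\varphi=b\psi.
\]
Take independent standard Gumbel variables $G_{j,y}$, for $1\le j\le D$ and
$y\in\mathcal Y$, and define
\[
\Psi_j(\theta)=\max_{y\in\mathcal Y}
\big(\theta\cdot y+\log\nu(y)+G_{j,y}\big),\qquad\Psi=\sum_{j=1}^D\Psi_j.
\]
At each fixed $\theta$, the variable $\Psi_j(\theta)-\varphi(\theta)$ is standard
Gumbel. This fact underlies perturb-and-MAP methods \cite{papandreou,hazan}. We
use it together with the mixed subdivision induced by a generic lifting, as in
Huber and Sturmfels \cite{huber}.

\begin{definition}[Cells]
A \emph{cell} is a tuple $\mathbf A=(A_1,\dots,A_D)$ of subsets of $\mathcal Y$,
with $|A_j|=k_j+1\ge1$ and $\sum_jk_j=D$, for which
\[
\Delta(\mathbf A)=\big|\det\big(y-y_j^0:\ 1\le j\le D,\
y\in A_j\setminus\{y_j^0\}\big)\big|>0.
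\]
Here $y_j^0\in A_j$ are base points, whose choice does not affect $\Delta$. Let
$\Pi(\mathbf A)=\sum_j\conv A_j$. There is a unique $\theta_{\mathbf A}$ at which,
for each $j$, the terms of $\Psi_j$ indexed by $A_j$ are equal. The cell is
\emph{active} if these terms attain the maximum $\Psi_j(\theta_{\mathbf A})$ for
every $j$.
\end{definition}

\begin{lem}[Random Tiling]\label{lem:tiling}
Almost surely the polytopes $\Pi(\mathbf A)$ of the active cells cover $nP$ and
have disjoint interiors. For each cell,
\begin{equation}\label{eqn:density}
\Pr(\mathbf A\text{ is active},\ \theta_{\mathbf A}\in d\theta)
=\Delta(\mathbf A)\prod_{j=1}^D\Big(k_j!\prod_{y\in A_j}q_\theta(y)\Big)d\theta.
\end{equation}
Given that $\mathbf A$ is active,
$\exp(\varphi(\theta_{\mathbf A})-\Psi_j(\theta_{\mathbf A}))$ has the Gamma
distribution with shape $k_j+1$ and scale $1$.
\end{lem}

Let $W$ be the expected number of active cells. The next two lemmas compare $W$
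with the volume and with the Shtarkov sum. Each comparison costs a factor
$\lambda$ per dimension.

\begin{lem}[From Volume to Cells]\label{lem:volcell}
There is an absolute constant $C_0$ with $n^{D/2}V\le(C_0\lambda)^DW$.
\end{lem}

\begin{lem}[From Cells to Code Length]\label{lem:cellcode}
For every $a\ge1$ there is a constant $C_a$, depending only on $a$, with
\[
W\le(C_a\lambda)^DS_N+17^DH^{-aD}\,n^{D/2}V.
\]
\end{lem}

The four lemmas are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $a$ such that $17C_0H^{-a}\log H\le\frac12$ for all $H\ge4$. Lemmas
\ref{lem:volcell} and \ref{lem:cellcode} give
\[
n^{D/2}V\le(C_0C_a\lambda^2)^DS_N+\tfrac12n^{D/2}V.
\]
Since $V$ is finite and $N\le4n$, we obtain $N^{D/2}V\le(C\lambda^2)^DS_N$.
\end{proof}

\section{Poset Models with Excess Volume}

One might expect an error of $O(D)$ in Theorem~\ref{thm:lower} when the
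statistics are binary. This is false.

\begin{theorem}[Necessity of the Iterated Logarithm]\label{thm:loglog}
For every sufficiently large $D$ there is a poset model of dimension $D$ with
\[
\log S_{2D}\le CD,\qquad\frac D2\log D+\log V\ge\frac D2\log\log D-CD.
\]
In particular, $\mathcal E_{2D}\ge\frac D2\log\log D-O(D)$.
\end{theorem}

The starting point is a discrete form of the example in \cite{grunwald}. Give a
scalar statistic mass close to one at $0$, and mass $\varepsilon$ at each of
$2,4,\dots,2^L$. These $L$ points have total mass $L\varepsilon$, but they
contribute Fisher length of order $L\sqrt\varepsilon$. At $\varepsilon=1/(NL)$ a
sample meets them about once, while $\sqrt N$ times their length is of order
$\sqrt L$.

Two difficulties arise in doing this with binary statistics, in almost all $D$
directions at once and with $L$ of order $\log D$. First, large values must be
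expressed with few additional co-ordinates. We do this by counting lines through
a point of a finite plane. Second, every binary vector is a vertex of $P$, so
the additional parameters can make any one of the light points dominant. We
choose these points at random, and add other points which prevent more than
$O(D)$ of them from becoming heavy together. The proof is in
Appendix~\ref{app:loglog}.

The same encoding shows that the hypothesis $N\ge2D$ has the correct order.

\begin{theorem}[Excess below the Threshold]\label{thm:threshold}
For every sufficiently large $D$ there is a poset model of dimension $D$ with
$\mathcal E_{\lfloor D/20\rfloor}\ge\frac1{15}D\log D-CD$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. We thus obtain the worst case on
both sides of $N=D$.

\begin{cor}[Worst-Case Excess]
Let the suprema range over all binary models of dimension $D$, or over all poset
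models of dimension $D$. As $D\to\infty$,
\[
\sup\ \mathcal E_{\lfloor D/20\rfloor}=\Theta(D\log D),\qquad
\sup\ \sup_{N\ge2D}\mathcal E_N=\Theta(D\log\log D).
\]
\end{cor}
\begin{proof}
The first upper bound follows from $S_N\ge1$ and $V\le H^{5D}$. The other three
bounds are Theorems \ref{thm:lower}--\ref{thm:threshold}.
\end{proof}

\section{Conclusion}

Once there are two observations per parameter, no code for a lattice model
improves on the volume-based penalty by more than $O(\log\log D)$ nats per
parameter. For poset models this order is attained, and it rises to $\log D$ when
the sample size is reduced by a constant factor. Two questions remain open. The
coefficient of $D\log\log D$ is located only between $\frac12$ and $2$. Also, our
examples are posets and need not be lattices, so the existence of meets and joins
might permit a smaller error in Theorem~\ref{thm:lower}.

\appendix
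\section*{Appendix}

\section{The Code Length Lower Bound}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:thin}}

Hadamard's inequality gives $F\le R^{2D}$. Since $P$ has integer vertices,
$\int F\,d\theta=|P|\ge1/D!$. Hence $V\ge R^{-D}/D!\ge H^{-D}$.

Merge points with equal statistics. Then \eqref{eqn:cb} has at most $H^{2D^2}$
nonzero terms, and in each of them $1\le|\det\sigma|\le H^D$. Group these terms
by $z=\sum_{x\in\sigma}T(x)$, which takes at most $H^D$ values. Within a group
the functions $\theta\mapsto p_\theta^\sigma$ are proportional. Let $\sigma_z$
give the largest. Then $F\le H^{4D^2}\max_zp_\theta^{\sigma_z}$, and with
$s=1/(4D)$,
\[
F^s\le H^D\sum_z(p_\theta^{\sigma_z})^s.
\]
Write $\sigma_z=\{x_0,\dots,x_D\}$. On the set where $x_0$ is its most probable
point, the variables $u_i=\log(p_\theta(x_0)/p_\theta(x_i))$ are non-negative, and
$p_\theta^{\sigma_z}\le e^{-\sum u_i}$. The affine map $\theta\mapsto u$ has
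Jacobian $|\det\sigma_z|\ge1$. Summing over the choice of the most probable
point gives $\int(p_\theta^{\sigma_z})^sd\theta\le(D+1)s^{-D}\le H^{2D}$.
Therefore
\[
\int F^s\,d\theta\le H^{4D}.
\]
As $\frac14\le\frac12-s\le\frac12$, it follows that $V\le R^DH^{4D}\le H^{5D}$,
and that
\[
\Vol\{F<\delta_a\}\le\delta_a^{1/4}H^{4D}=H^{-(a+1)D}\le H^{-aD}V.
\]
This completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:tiling}}

The subdifferentials of the polyhedral convex function $\Psi$ form a polyhedral
subdivision of $nP$. They are the sets $\sum_j\conv A_j(\theta)$, where
$A_j(\theta)$ is the set of maximizers in $\Psi_j(\theta)$. A linear dependence
among the corresponding vectors $y-y_j^0$ would force one of finitely many
nontrivial affine equations among the $G_{j,y}$. Almost surely none of these
holds. The full-dimensional members of the subdivision are then exactly the
polytopes of the active cells.

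Fix a cell, and parameterize its $2D$ Gumbel variables by
\[
G_{j,y}=g_j-\log q_\theta(y),\qquad y\in A_j.
\]
This is a bijective change of variables to $(\theta,g_1,\dots,g_D)$, with
$\theta=\theta_{\mathbf A}$. Subtracting the base point equation in each group
shows that its Jacobian is $\Delta(\mathbf A)$. The Gumbel distribution function
is $\exp(-e^{-g})$. So each $y\in A_j$ contributes the density
$e^{-g_j}q_\theta(y)\exp(-e^{-g_j}q_\theta(y))$, and each $y\notin A_j$ stays below
the tied value with probability $\exp(-e^{-g_j}q_\theta(y))$. On the event that
$\mathbf A$ is active, the joint density is therefore
\[
\Delta(\mathbf A)\prod_{j=1}^D\Big(e^{-(k_j+1)g_j}\exp(-e^{-g_j})
\prod_{y\in A_j}q_\theta(y)\Big).
\]
On this event $g_j=\Psi_j(\theta_{\mathbf A})-\varphi(\theta_{\mathbf A})$. Both
remaining claims follow.\qed

\subsection{Proof of Lemma \ref{lem:volcell}}

\textbf{Dual co-ordinates on a cell.}
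Put $\xi=n\eta(\theta)=D\nabla\varphi(\theta)$. Discard the null set of $\theta$
for which $\xi$ lies on the boundary of some $\Pi(\mathbf A)$. For any other
$\theta$, almost surely exactly one active cell $\mathbf A$ has
$\xi\in\Pi(\mathbf A)$. Choose $y_j^0\in A_j$ to maximize
$(\theta-\theta_{\mathbf A})\cdot y$. Define vectors $\alpha\in(0,1]^D$ and
$t\in[0,\infty)^D$, indexed by the pairs $(j,y)$ with
$y\in A_j\setminus\{y_j^0\}$, by
\[
\xi=\sum_jy_j^0+\sum_{j,y}\alpha_{j,y}(y-y_j^0),\qquad
t_{j,y}=(\theta-\theta_{\mathbf A})\cdot(y_j^0-y).
\]
Since $\Psi_j(\theta)\ge\Psi_j(\theta_{\mathbf A})
+(\theta-\theta_{\mathbf A})\cdot y_j^0$, we have
\[
\Psi(\theta)-\Psi(\theta_{\mathbf A})\ge
(\theta-\theta_{\mathbf A})\cdot\xi+\alpha\cdot t.
\]
Convexity of $\varphi$ gives $(\theta-\theta_{\mathbf A})\cdot\xi\ge
D\varphi(\theta)-D\varphi(\theta_{\mathbf A})$. Hence
\begin{equation}\label{eqn:gap}
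0\le\alpha\cdot t\le\big[\Psi(\theta)-D\varphi(\theta)\big]
+\big[D\varphi(\theta_{\mathbf A})-\Psi(\theta_{\mathbf A})\big].
\end{equation}
The first bracket has mean $\gamma D<D$, where $\gamma$ is Euler's constant. For
the second, condition on which of the cells containing $\xi$ is active. By
Lemma~\ref{lem:tiling} and Jensen's inequality, its conditional mean is at most
$\sum_j\log(k_j+1)\le D$. Thus $\Pr(\alpha\cdot t\le4D)\ge\frac12$ by Markov's
inequality. Fubini's theorem and Lemma~\ref{lem:thin} give
\begin{equation}\label{eqn:quarter}
\E\,\Vol\{\theta\in\Omega_1:\alpha\cdot t\le4D\}\ge V/4.
\end{equation}

Now fix the Gumbel variables. Partition the set in \eqref{eqn:quarter} according
to the active cell, its base points, and the vector $l\in\mathbb Z_{\ge0}^D$ for
which $2^{-l_i-1}<\alpha_i\le2^{-l_i}$. A cell has $\prod_j(k_j+1)\le2^D$ choices
of base points. For each choice, the affine maps $\alpha\mapsto\xi$ and
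$\theta\mapsto t$ both have Jacobian $\Delta(\mathbf A)$. Write $|l|=\sum_il_i$
and $m=\lceil32\log_2H\rceil$.

\medskip\noindent\textbf{Parts with $|l|>mD$.}
The corresponding boxes of $\alpha$ have total measure
\[
\sum_{|l|>mD}2^{-|l|-D}\le2^{-mD/2}\sum_l2^{-|l|/2-D}\le2^DH^{-16D}.
\]
Since $|\Pi(\mathbf A)|=\Delta(\mathbf A)/\prod_jk_j!$, the sum of
$\Delta(\mathbf A)$ over active cells is at most $D!\,(nR)^D$. The union of these
parts therefore has $\eta$-measure at most $4^DD!\,R^DH^{-16D}\le H^{-15D}$. On
$\Omega_1$ we have $F^{-1/2}\le H^{12D}$. So the union has Fisher volume at most
$H^{-3D}\le V/8$.

\medskip\noindent\textbf{Parts with $|l|\le mD$.}
Let $E$ be one such part. On $E$ the vector $t$ lies in the simplex
$\{t\ge0:\sum_i2^{-l_i-1}t_i\le4D\}$. Hence
\[
|\xi(E)|\le\Delta(\mathbf A)\,2^{-|l|-D},\qquad
|E|\le\frac{(4D)^D}{D!}\,\frac{2^{|l|+D}}{\Delta(\mathbf A)}.
\]
The Jacobian of $\theta\mapsto\xi$ is $n^DF$, so the Cauchy--Schwarz inequality
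gives
\[
n^{D/2}\Vol(E)\le\sqrt{|E|\,|\xi(E)|}\le(4e)^{D/2}.
\]
Each active cell has at most $2^D\binom{mD+D}{D}\le(2e(m+1))^D$ such parts.
Taking expectations and using \eqref{eqn:quarter}, we find
\[
n^{D/2}V/8\le(4e)^{D/2}(2e(m+1))^DW.
\]
Since $m\le C\lambda$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:cellcode}}

There are at most $4^D$ types $k=(k_1,\dots,k_D)$. Fix one. Split a tuple
$\mathbf y\in\mathcal Y^{2D}$ into consecutive groups of sizes $k_j+1$, and let
$\Delta(\mathbf y)$ be the absolute determinant of the differences from a base
point in each group. Every cell of this type comes from $\prod_j(k_j+1)!$
tuples. By \eqref{eqn:density},
\[
W\le\sum_kW_k,\qquad W_k=\int\E_\theta\Delta(\mathbf y)\,d\theta,
\]
where under $\E_\theta$ the entries of $\mathbf y$ are independent with law
$q_\theta$.

The signed determinant is affine in each entry of $\mathbf y$. Its second moment
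thus depends only on their means and covariances, and can be computed with
Gaussian entries. The differences in group $j$ then have covariance
$(I+\mathbf1\mathbf1^\intercal)\otimes b\mathcal G$, and
$\det(I+\mathbf1\mathbf1^\intercal)=k_j+1$. A standard Gaussian $D\times D$ matrix
has expected squared determinant $D!$. So
\begin{equation}\label{eqn:second}
\E_\theta\Delta^2=D!\,b^DF(\theta)\prod_j(k_j+1)\le2^Dn^DF(\theta).
\end{equation}

\medskip\noindent\textbf{Good pairs.}
Put $\varepsilon=H^{-aD}$ and $\rho=aH^2$. The set
\[
U(\theta)=\big\{\theta'\in\Omega_a:
\|\eta(\theta')-\eta(\theta)\|_\infty\le2\rho/\sqrt b\big\}
\]
has measure at most $v=\delta_a^{-1}(4\rho/\sqrt b)^D$. Call a pair
$(\theta,\mathbf y)$ \emph{good} if
\begin{itemize}
\item[(i)] $\theta\in\Omega_a$;
\item[(ii)] $\|y_i-b\eta(\theta)\|_\infty\le\rho\sqrt b$ for all $i\le2D$;
\item[(iii)] $\displaystyle\int_{U(\theta)}\prod_{i=1}^{2D}
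\max\Big\{1,\frac{q_{\theta'}(y_i)}{q_\theta(y_i)}\Big\}\,d\theta'
\le\varepsilon^{-2}4^Dv$.
\end{itemize}
By Hoeffding's inequality, (ii) fails with probability at most
$4D^2e^{-2\rho^2/R^2}\le\varepsilon^2$. Each factor in (iii) has mean at most $2$,
so (iii) fails with probability at most $\varepsilon^2$. By the Cauchy--Schwarz
inequality, \eqref{eqn:second} and Lemma~\ref{lem:thin}, the pairs which are not
good contribute at most
\begin{equation}\label{eqn:bad}
2^{D/2}n^{D/2}\big(\varepsilon V+\sqrt2\,\varepsilon V\big)
\le3\cdot2^{D/2}\varepsilon\,n^{D/2}V
\end{equation}
to $W_k$.

\medskip\noindent\textbf{The parameters compatible with one tuple.}
Fix $\mathbf y$ with $\Delta=\Delta(\mathbf y)>0$, and let
$B=\{\theta:(\theta,\mathbf y)\text{ is good}\}$. We claim that
\begin{equation}\label{eqn:claim}
\Delta\,|B|\le(C_a\lambda)^D.
\end{equation}
Assume $|B|>0$. By (ii), $B\subseteq U(\theta)$ for every $\theta\in B$, so $|B|$
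is finite. By (ii) and Hadamard's inequality, $\Delta\le(2\rho\sqrt{bD})^D$. Define
$\tau$ by
\[
e^\tau=\varepsilon^{-2}4^Dv\,(2\rho\sqrt{bD})^D.
\]
The powers of $b$ cancel, so $\tau\le C_a'D\lambda$ with $C_a'$ depending only on
$a$. This is why the error in Theorem~\ref{thm:lower} does not depend on $N$.

Write $u_i=\log(q_{\theta'}(y_i)/q_\theta(y_i))$. For each $\theta\in B$,
condition (iii) shows that the $\theta'\in B$ with $\sum_i\max(u_i,0)>\tau$ have
measure at most $1/\Delta$. Exchanging $\theta$ and $\theta'$ reverses the sign
of $u$. Hence the pairs in $B\times B$ with $\|u\|_1>2\tau$ have measure at most
$2|B|/\Delta$.

Next fix $\theta$, and suppose that $\|u\|_1\le2\tau$. In each group take as base
index an $i_0$ minimizing $|u_i|$. The $D$ differences
\[
u_i-u_{i_0}=(\theta'-\theta)\cdot(y_i-y_{i_0})
\]
have $\ell_1$ norm at most $4\tau$. They are affine co-ordinates for $\theta'$
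with Jacobian $\Delta$, and there are at most $2^D$ choices of base indices. So
these $\theta'$ have measure at most $2^D(8\tau)^D/(D!\,\Delta)$. Adding the two
cases,
\[
|B|^2\le\frac{|B|}\Delta\Big(2+\frac{(16\tau)^D}{D!}\Big),
\]
which proves \eqref{eqn:claim}.

By \eqref{eqn:claim}, the good pairs contribute at most
\[
(C_a\lambda)^D\sum_{\mathbf y}\sup_\theta\prod_{i=1}^{2D}q_\theta(y_i)
=(C_a\lambda)^DS_{2n}\le(C_a\lambda)^DS_N
\]
to $W_k$. Here we used that the block sums are sufficient, and that $S_N$ is
non-decreasing in $N$. Add \eqref{eqn:bad}, sum over the types, and enlarge
$C_a$.\qed

\section{The Poset Models}

\subsection{Encoding Large Values with Binary Statistics}\label{app:encode}

Let $Q$ be the least power of two with $Q^2\ge D$. In the affine plane of order
$Q$, choose $K\le D$ points and $r\le Q$ parallel classes. These classes contain
$w=rQ$ lines. Let $\Lambda_i$ be the set of the $r$ chosen lines through point
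$i$, and let $\mathbf1_\ell\in\{0,1\}^K$ be the incidence vector of the line
$\ell$.

For $A\subseteq\Lambda_i$ define $T(i,A)=(x,z)\in\mathbb Z^K\times\mathbb Z^w$ by
\[
x_i=0,\qquad x_{i'}=|A\cap\Lambda_{i'}|\quad(i'\ne i),\qquad z=\mathbf1_A.
\]
This vector is binary, since two points lie on at most one common line. The
linear involution $(x,z)\mapsto(\sum_\ell z_\ell\mathbf1_\ell-x,\ z)$ acts by
\begin{equation}\label{eqn:encode}
T(i,A)\mapsto(|A|e_i,\mathbf1_A),\qquad
(\mathbf1_\ell,e_\ell)\leftrightarrow(0,e_\ell),\qquad
(e_i,0)\mapsto(-e_i,0).
\end{equation}
We use the natural parameters $(\theta,h)\in\mathbb R^K\times\mathbb R^w$ of the
transformed statistic. Thus $T(i,A)$ has exponent
$|A|\theta_i+\sum_{\ell\in A}h_\ell$. We call the binary vector
$(\mathbf1_\ell,e_\ell)$ a \emph{line vector}; its exponent is $h_\ell$.

\subsection{Proof of Theorem \ref{thm:loglog}}\label{app:loglog}

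Take
\[
L=\lfloor\tfrac1{10}\log_2Q\rfloor,\qquad M=4^L,\qquad r=M^3,\qquad K=D-w.
\]
Then $M^5\le Q$, so $wM=O(D^{9/10})$. Also $\log L=\log\log D-O(1)$. The sample
points are:
\begin{itemize}
\item the zero vector, with weight $1$;
\item the \emph{rungs} $T(i,A_{ij})$, for $i\le K$ and $1\le j\le L$, each with
weight $1/(KL)$, where $A_{ij}\subseteq\Lambda_i$ has size $2^j$ and is chosen
below;
\item the \emph{caps} $T(i,A)$, for $i\le K$ and all $A\subseteq\Lambda_i$ of size
$M$, each with weight $1/\big(K\binom rM\big)$;
\item the $w$ line vectors and the $D$ unit vectors, each with weight $1/D$.
\end{itemize}
Remark~\ref{rem:poset} applies, so it suffices to prove the two bounds for this
binary model.

\medskip\noindent\textbf{Volume lower bound.}
For $(j_1,\dots,j_K)\in\{1,\dots,L\}^K$ consider the box
\[
-2^{1-j_i}<\theta_i<-2^{-j_i}\quad(i\le K),\qquad\|h\|_\infty\le1/M.
\]
These $L^K$ boxes are disjoint, and this one has measure
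$(2/M)^w\prod_i2^{-j_i}$. On it every exponent is at most $1$, by
\eqref{eqn:encode}. The total weight is at most $5$, so $e^\psi\le5e$. Let
$\sigma$ consist of zero, the rungs $(i,j_i)$ and the line vectors. Their
exponents are at least $-3$, and $|\det\sigma|=\prod_i2^{j_i}$. Keeping only this
term of \eqref{eqn:cb} gives
\[
\sqrt F\ge c^D(KL)^{-K/2}D^{-w/2}\prod_i2^{j_i}.
\]
Summing over the boxes, $V\ge c^DL^{K/2}D^{-D/2}M^{-w}$. This is the required
bound, for any choice of the $A_{ij}$.

\medskip\noindent\textbf{Comparing rungs with caps.}
Put $\omega_\ell=e^{h_\ell}$ and $\omega^A=\prod_{\ell\in A}\omega_\ell$. Let
$g_i(\omega)^M$ be the average of $\omega^A$ over the $M$-subsets of $\Lambda_i$.
For $A\subseteq\Lambda_i$ with $1\le|A|\le2^L$ define
\[
X_{i,A}(\omega)=\omega^A/g_i(\omega)^{|A|},\qquad
\kappa_{i,A}(\omega)=\min\{\lceil X_{i,A}(\omega)\rceil,L\}.
\]
Let $s=e^{\theta_i}g_i(\omega)$. Zero and the caps at $i$ show that
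$e^\psi\ge1+s^M/K$. For $t\le2^L$ and large $D$,
\[
s^t=K^{t/M}(s^M/K)^{t/M}\le K^{2^{-L}}(1+s^M/K)\le2e^\psi.
\]
Hence, at every value of the parameters,
\begin{equation}\label{eqn:rung}
p_{\theta,h}\big(\text{rung }(i,j)\big)
=\frac{s^{2^j}X_{i,A_{ij}}(\omega)}{KL\,e^\psi}
\le\frac{2X_{i,A_{ij}}(\omega)}{KL}.
\end{equation}

Fix $\omega$ and $i$, and let $A$ be a uniform random subset of $\Lambda_i$ of
size $t\le2^L$. We claim that
\begin{equation}\label{eqn:level}
\E\,\kappa_{i,A}(\omega)\le4.
\end{equation}
Let $J\subseteq\Lambda_i$ consist of $M^2$ lines with the largest $\omega_\ell$.
Put $\tilde\omega_\ell=\min\{\omega_\ell,\min_J\omega\}$, and let $\bar\omega$ be
the mean of $\tilde\omega$ over $\Lambda_i$. Each $\tilde\omega_\ell$ is at most a
fraction $M^{-2}$ of the total $r\bar\omega$. So $M$ independent draws with
probabilities proportional to $\tilde\omega$ are distinct with probability at
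least $\frac12$. That is,
$M!\sum_{|A'|=M}\tilde\omega^{A'}\ge\frac12(r\bar\omega)^M$. It follows that
$g_i^M\ge\bar\omega^M/2$, and so $g_i^t\ge\bar\omega^t/2$. Maclaurin's inequality
gives $\E\,\tilde\omega^A\le\bar\omega^t$. If $A$ misses $J$ then
$\omega^A=\tilde\omega^A$, and $A$ meets $J$ with probability at most
$tM^2/r\le2^{-L}$. Thus $\E\,\kappa_{i,A}\le1+2+L2^{-L}\le4$, as claimed.

\medskip\noindent\textbf{Choice of the rungs.}
Call the function $(i,A)\mapsto\kappa_{i,A}(\omega)$, defined on all the pairs
above, the \emph{pattern} of $\omega$. It is determined by the signs of
\[
(\omega^A)^M-u^M\big(g_i(\omega)^M\big)^{|A|},\qquad u=1,\dots,L.
\]
These are at most $KL(r+1)^M$ polynomials of degree at most $M^2$ in $w$
variables. By Warren's theorem, $m\ge w$ real polynomials of degree at most $d$
in $w$ variables have at most $(8edm/w)^w$ sign vectors in $\{-,0,+\}^m$
\cite{warren,alon}. The number of patterns is therefore
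$\exp(O(wM\log D))=e^{o(K)}$.

Choose the $A_{ij}$ independently and uniformly. For a fixed pattern,
\eqref{eqn:level} and the inequality $e^x\le1+2x$ on $[0,1]$ give
$\E\exp(\sum_{i,j}\kappa_{i,A_{ij}}/L)\le e^{8K}$. So
$\sum_{i,j}\kappa_{i,A_{ij}}>9KL$ with probability at most $e^{-K}$. By a union
bound over the patterns, we can fix the $A_{ij}$ such that
\begin{equation}\label{eqn:uniform}
\sum_{i,j}\kappa_{i,A_{ij}}(\omega)\le9KL\qquad\text{for every }\omega.
\end{equation}

\medskip\noindent\textbf{Code length upper bound.}
Give all caps at $i$ one common label, and give every other sample point its own
label. Given the labels of $N$ observations, the law of the observed caps is an
exponential family in $h$. Its sufficient statistic $\sum\mathbf1_A$ takes at most
$(N+1)^w$ values, and each value contributes at most $1$ to its Shtarkov sum.
Hence $S_N\le(N+1)^wS_N'$, where $S_N'$ is the Shtarkov sum of the labels.

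Restrict the parameters to one pattern, and call a rung \emph{light} if its
$\kappa$ is less than $L$. By \eqref{eqn:rung}, a light rung has probability at
most $2\kappa/(KL)$. These bounds depend only on the pattern, and by
\eqref{eqn:uniform} their sum is at most $18$. Also by \eqref{eqn:uniform}, at
most $9K$ rungs are not light. So at most $12D$ labels are not light rungs.

Suppose that the light rungs occupy a given set of $m$ positions. Summing over
their labels gives a factor of at most $18^m$. The sum of maximized likelihoods
over the other positions is at most the number of vectors of label counts, which
is at most $2^{N+12D}$. Summing over the sets of positions and over the patterns,
\[
S_N\le(N+1)^w\,e^{o(K)}\,19^N\,2^{N+12D}.
\]
At $N=2D$ the right-hand side is $e^{O(D)}$.\qed

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

Use Appendix~\ref{app:encode} with $r=\lfloor D^{1/3}\rfloor$. If $D-w$ is odd,
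add one dummy line containing no points. Put $K=(D-w)/2$, and note that
$w=O(D^{5/6})$. Append $K$ further binary co-ordinates, with parameters
$\beta_i$.

For $i\le K$ and $1\le t\le r$, choose any $A\subseteq\Lambda_i$ of size $t$. Let
the sample point $(i,t)$ have statistic $(T(i,A),e_i)$ and weight $3^{-t^2}/K$.
Add zero with weight $1$, and the line vectors with weight $1/D$. Finally, add
the unit vectors with a positive rational weight so small that they contribute
at most $1$ to $e^\psi$ on the bounded regions below. Again
Remark~\ref{rem:poset} applies.

Put $f_i(t)=\beta_i+t\theta_i-t^2\log3$. For
$(t_1,\dots,t_K)\in\{1,\dots,r-1\}^K$ consider the region
\[
0<f_i(t_i)<1,\quad0<f_i(t_i+1)<1\quad(i\le K),\qquad\|h\|_\infty\le1/r,
\]
which has measure $(2/r)^w$. For integers $s$,
\[
f_i(t_i+s)=(1-s)f_i(t_i)+sf_i(t_i+1)-s(s-1)\log3.
\]
On the region this is negative for $s\notin\{0,1\}$, so different regions are
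disjoint. The same identity gives $\sum_te^{f_i(t)}\le C$, and so $e^\psi\le C$.

Let $\sigma$ consist of zero, the line vectors, and the points $(i,t_i)$ and
$(i,t_i+1)$ for all $i$. Then $|\det\sigma|=1$, and on the region each point of
$\sigma$ has probability at least $c/D$. Zero has probability at least $c$. By
\eqref{eqn:cb},
\[
V\ge(r-1)^K\,r^{-w}\,c^DD^{-D/2}.
\]
For $N=\lfloor D/20\rfloor$ this gives
$\frac D2\log\frac N{2\pi}+\log V\ge\frac16D\log D-CD$. On the other hand, there
are at most $D^2$ sample points, so $\log S_N\le2N\log D\le\frac1{10}D\log D$.
Subtracting proves the theorem.\qed

\begin{thebibliography}{99}

\bibitem{alon}
Noga Alon.
\newblock Tools from higher algebra.
\newblock In {\em Handbook of Combinatorics}, pages 1749--1783. Elsevier, 1995.

\bibitem{beretta}
Alberto Beretta, Claudia Battistin, Cl\'elia de~Mulatier, Iacopo Mastromatteo,
and Matteo Marsili.
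\newblock The stochastic complexity of spin models: Are pairwise models really
simple?
\newblock {\em arXiv:1702.07549}, 2017.

\bibitem{cheema}
Prasad Cheema and Mahito Sugiyama.
\newblock Double descent risk and volume saturation effects: A geometric
perspective.
\newblock {\em arXiv:2006.04366}, 2020.

\bibitem{grunwald}
Peter Gr\"unwald and Peter Harremo\"es.
\newblock Regret and Jeffreys integrals in exp.\ families.
\newblock {\em arXiv:0903.5399}, 2009.

\bibitem{hazan}
Tamir Hazan and Tommi Jaakkola.
\newblock On the partition function and random maximum a-posteriori
perturbations.
\newblock In {\em International Conference on Machine Learning}, 2012.

\bibitem{huber}
Birkett Huber and Bernd Sturmfels.
\newblock A polyhedral method for solving sparse polynomial systems.
\newblock {\em Mathematics of Computation}, 64(212):1541--1555, 1995.

\bibitem{mourtada}
Jaouad Mourtada.
\newblock Universal coding, intrinsic volumes, and metric complexity.
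\newblock {\em arXiv:2303.07279}, 2023.

\bibitem{papandreou}
George Papandreou and Alan~L. Yuille.
\newblock Perturb-and-MAP random fields: Using discrete optimization to learn
and sample from energy models.
\newblock In {\em International Conference on Computer Vision}, 2011.

\bibitem{rissanen}
Jorma Rissanen.
\newblock Fisher information and stochastic complexity.
\newblock {\em IEEE Transactions on Information Theory}, 42(1):40--47, 1996.

\bibitem{shtarkov}
Yuri~M. Shtarkov.
\newblock Universal sequential coding of single messages.
\newblock {\em Problemy Peredachi Informatsii}, 23(3):3--17, 1987.

\bibitem{sugiyama}
Mahito Sugiyama, Hiroyuki Nakahara, and Koji Tsuda.
\newblock Tensor balancing on statistical manifold.
\newblock In {\em International Conference on Machine Learning}, pages
3270--3279, 2017.

\bibitem{suzuki}
Atsushi Suzuki and Kenji Yamanishi.
\newblock Exact calculation of normalized maximum likelihood code length using
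Fourier analysis.
\newblock {\em arXiv:1801.03705}, 2018.

\bibitem{szpankowski}
Wojciech Szpankowski and Marcelo~J. Weinberger.
\newblock Minimax pointwise redundancy for memoryless models over large
alphabets.
\newblock {\em IEEE Transactions on Information Theory}, 58(7):4094--4104, 2012.

\bibitem{takeuchi}
Jun'ichi Takeuchi and Andrew~R. Barron.
\newblock Asymptotically minimax regret by Bayes mixtures.
\newblock {\em arXiv:2406.17929}, 2024.

\bibitem{warren}
Hugh~E. Warren.
\newblock Lower bounds for approximation by nonlinear manifolds.
\newblock {\em Transactions of the American Mathematical Society},
133:167--178, 1968.

\bibitem{xie}
Qun Xie and Andrew~R. Barron.
\newblock Asymptotic minimax regret for data compression, gambling, and
prediction.
\newblock {\em IEEE Transactions on Information Theory}, 46(2):431--445, 2000.

\end{thebibliography}

\end{document}
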